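# Query Rewriting under Matching Dependencies: Inexpressibility and Undecidability

Claude

*Autonomous unpublished manuscript*

## Abstract

Matching dependencies (MDs) specify which values in a database must be merged. The *resolved answers* to a query are those that survive every minimal way of merging them. Gardezi and Bertossi call a set of MDs *easy* if the resolved answers to all single-attribute projections are computable in polynomial time. They propose recognizing such sets by syntactic criteria, and querying them by rewriting into Datalog with counting.

We prove that neither method extends to all acyclic sets. This holds with one relation, equality as the only similarity, and an MD-graph whose edges all leave a single vertex. There is an easy set of this form with no rewriting, over unordered instances, even in finite-variable infinitary logic with counting. An effective polynomial-time rewriting language for all easy sets of this form exists if and only if some logic captures PTIME. Finally, even for a fixed bound on the number of MDs, rewritability is undecidable, and so is easiness unless P = NP.

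## 1. Introduction

A database often describes one real-world object several times, with conflicting values. *Matching dependencies* (MDs) are rules for repairing this situation [8, 9]. The MD $R[A]\approx R[A]\to R[B]\doteq R[B]$, for instance, requires two tuples with similar $A$-values to be given a common $B$-value.

In the semantics of [14], the common value is arbitrary, and the MDs are enforced repeatedly until nothing is left to merge. The outcomes with the fewest changed values are the *minimally resolved instances* (MRIs). An answer to a query is *resolved* if it holds in all of them. Deciding this is the *resolved answer problem* (RAP).

Gardezi and Bertossi [12] approach RAP in two ways. They propose syntactic criteria that sort sets of MDs into *easy* and *hard* ones, in particular for pairs in which one MD feeds the other. For non-interacting sets and certain cyclic sets, they also give a rewriting into Datalog with counting, to be evaluated on the dirty instance. The rewriting approach was continued in [13]. Hardness criteria for larger sets were obtained in [2], within the class of *strongly acyclic* sets.

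This suggests two questions. Does every easy set have a rewriting? Can the criteria be completed to a test that classifies every acyclic set? In a neighbouring setting, both answers are positive. For self-join-free conjunctive queries under primary keys, consistent query answering is either coNP-complete or expressible in stratified Datalog with aggregation, and the two cases can be told apart syntactically [16].

For MDs we answer both questions negatively. All our sets use one relation and only equality as similarity. They are strongly acyclic *stars*, meaning that only one MD changes attributes that other MDs read. Our contributions are as follows:

1. We translate every NP property of finite structures into such a star. The property reduces to RAP by a first-order interpretation. Conversely, on *every* instance, the resolved answers to single-attribute projections can be recovered from the property by a first-order query with counting (Theorems 1 and 2).

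2. We exhibit an easy star that has no rewriting, over unordered instances, in Datalog with counting, or even in finite-variable infinitary logic with counting (Theorem 3). No complexity assumption is needed.

3. We show that an effective polynomial-time rewriting language for all these easy stars exists exactly if there is a logic capturing PTIME (Theorem 4). The latter is the question of Chandra and Harel [5] and Gurevich [15].

4. We show that, for some constant $N$, rewritability is undecidable for these stars even when they have at most $N$ MDs. The number of attributes is not bounded. If P ≠ NP, neither the easy ones nor the hard ones can be recursively enumerated (Theorem 5 and Corollary 1).

To our knowledge, the closest earlier results concern other formalisms. Feder and Vardi [10] showed that linear equations give tractable constraint satisfaction problems beyond Datalog, and Atserias, Bulatov and Dawar [1] extended this to counting logics. Fontaine [11] encoded constraint satisfaction in consistent query answering. For description logics with functional roles, simulations of NP and the undecidability of rewritability appear in [18, 3]. Our overall plan, a simulation followed by transfer of known lower bounds, follows that work.

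The simulation itself faces a difficulty specific to MDs. Easiness concerns all instances, including malformed ones and ones that resemble a half-finished computation. On such instances, minimizing the number of changes could pose a hard optimization problem of its own. Our main technical step is a construction whose MRIs can be described exactly on every instance.

Section 2 fixes notation. Section 3 presents the simulation. Sections 4 and 5 apply it to rewriting, and Section 6 to syntactic criteria. Section 7 concludes. The proofs are in the appendix.

## 2. Preliminaries

We use the definitions of [12], restricted to one predicate $R$ whose attributes share an infinite domain $U$. None of our proofs relies on earlier theorems about MDs.

An instance is a finite set of tuples with fixed identifiers. A *position* is a pair $(t,A)$ of a tuple and an attribute, and $t[A]$ is its value. A set of positions is *uniform* if they all hold the same value.

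All MDs in this paper use equality as their similarity relation. Omitting $R$, they have the form
$$A_1=A_1'\wedge\dots\wedge A_p=A_p'\ \to\ B_1\doteq B_1'\wedge\dots\wedge B_q\doteq B_q'.$$
This MD *applies* to an ordered pair $(s,t)$ of tuples, possibly with $s=t$, if $s[A_i]=t[A_i']$ for all $i$. It then *links* $(s,B_j)$ with $(t,B_j')$ for all $j$. The *components* of an instance, for a set $M$ of MDs, are the connected components of the undirected graph of links.

In [12], a position is *modifiable* if it is linked to a position with a different value or, recursively, to a modifiable position. Equivalently, its component is not uniform. The semantics can therefore be stated as follows.

**Definition 1** [12, 14]. An *update* gives each non-uniform component an arbitrary common value from $U$, and changes nothing else. A *run* from $D$ is a sequence $D=D_0,D_1,\dots$ of successive updates; $D_i$ is the instance at *time* $i$. An instance is *stable* if all its components are uniform. A *resolved instance* of $D$ is a stable instance on a run from $D$. An *MRI* is a resolved instance that differs from $D$ in the fewest positions. □

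Let $\mathcal Q^{R.A}(x)$ be the projection of $R$ on attribute $A$. The problem $\mathit{RA}^{R.A}_M$ asks, given $(D,a)$, whether $a$ is an answer to $\mathcal Q^{R.A}$ in every MRI of $D$.

**Definition 2** [12]. $M$ is *easy* if $\mathit{RA}^{R.A}_M$ is in PTIME for every $A$. It is *hard* if $\mathit{RA}^{R.A}_M$ is NP-hard for some $A$. □

The *MD-graph* has an edge from $m$ to $m'$ if an attribute on the right of $m$ occurs on the left of $m'$. If there are no edges, $M$ is *non-interacting*. The *augmented* MD-graph [2] is defined in the same way, after identifying attributes that are connected by a chain of $\doteq$-atoms of $M$. If it has no cycles, $M$ is *strongly acyclic*.

**Definition 3.** $M$ is a *star* if its MD-graph has no loops and all its edges leave the same vertex. Isolated vertices are allowed. □

A *rewriting* of a query is a formula that returns exactly the resolved answers when evaluated on any instance. $M$ is *rewritable* in a logic if every $\mathcal Q^{R.A}$ has a rewriting in it. A rewriting may use tuple identifiers but, as in [12], it has no order on values or identifiers.

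FO+Count is first-order logic (FO) with counting terms, which may be added and compared. FPC is fixed-point logic with counting. $C^\omega_{\infty\omega}$ is infinitary logic with counting quantifiers and finitely many variables per formula. In expressive power,
$$\text{FO+Count}\ \subseteq\ \text{FPC}\ \subseteq\ C^\omega_{\infty\omega},$$
and $C^\omega_{\infty\omega}$ is closed under first-order interpretations [20]. By *Datalog with counting* we mean the language used in [12], which applies FO+Count to Datalog-defined relations. It lies between FO+Count and FPC.

Structures are finite and non-empty, and classes of structures are closed under isomorphism. We use two known facts.

- **(F1)** A class is in NP iff it is definable in existential second-order logic (ESO) [7].
- **(F2)** The following classes are not definable in $C^\omega_{\infty\omega}$: the solvable systems of equations $x+y+z=b$ over $\mathbb F_2$, given by two ternary relations [1], and the 3-colourable graphs [6]. Both results build on [4].

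## 3. On the Expressive Power of RAP

### 3.1 Specifications and their stars

We first introduce a simple kind of search problem that MDs can simulate.

**Definition 4.** A *specification* $\Phi$ consists of:

(a) a finite set of *data attributes*, including $G,F,A_1,\dots,A_k$, with $k\ge1$;

(b) a finite non-empty set of function symbols, constants being allowed;

(c) *checks* $\psi_1(s,t),\dots,\psi_r(s,t)$, with $r\ge 1$.

A *term* is an expression $f(A_{i_1},\dots,A_{i_j})$. A check is built with $\wedge$ and $\vee$ from equalities $s[e]=t[e']$, where each of $e,e'$ is a data attribute or a term. □

**Definition 5.** A *group* is a non-empty instance in which $G$ has a single value, always denoted by $g$. An interpretation $I$ of the function symbols over $U$ gives terms the values
$$t[f(A_{i_1},\dots,A_{i_j})]=f^I(t[A_{i_1}],\dots,t[A_{i_j}]).$$
It is a *solution* of the group if no tuple has $F$-value $g$ and, for every $i$ and every tuple $s$, some tuple $t$ satisfies $\psi_i(s,t)$. □

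We always add one constant that occurs in no check. If a solution exists, there is then one under which the terms take at least two values.

**Example 1.** Take data attributes $G,F,A_1,A_2,A_3,B$, a unary symbol $f$ and a constant $\bot$. The first check is $s[F]=t[\bot]$. The second is the disjunction of
$$s[f(A_1)]=t[e_1]\ \wedge\ s[f(A_2)]=t[e_2]\ \wedge\ s[f(A_3)]=t[e_3]\ \wedge\ s[B]=t[e_4]$$
over the eight lists $(e_1,\dots,e_4)\in\{G,\bot\}^4$ in which $G$ occurs an even number of times.

A solution can exist only if $F$ has a single value other than $g$, and $B$ takes only that value and $g$. Read these two values as $0$ and $1$, respectively. A solution then exists iff the equations $x_{t[A_1]}+x_{t[A_2]}+x_{t[A_3]}=t[B]$ are simultaneously solvable over $\mathbb F_2$. □

We now define the set $M_\Phi$. Besides the data attributes, $R$ has these *working attributes*:

- $X_e$ and $X'_e$, for each term $e$;
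- $Y_1,\dots,Y_r$;
- the *registers* $Z_1,\dots,Z_r$, $K$, $C_1,C_1',C_2,C_2',C_3,C_3'$, $S,S'$ and $O,O'$.

Each working attribute $A$ also has a *twin* attribute $\hat A$. The centre of the star is
$$m_0:\quad \bigwedge_{A\text{ data}}A=A\ \to\ \bigwedge_{A\text{ working}}A\doteq\hat A .$$
Table 1 lists the other MDs, under two conventions. *Every left-hand side has the additional conjunct $G=G$. Every attribute on a right-hand side is to be replaced by its twin.*

| | Left-hand side | Right-hand side | One MD for each |
|---|---|---|---|
| $m_1$ | true | $C_1\doteq C_1'\wedge\bigwedge_i Z_i\doteq Z_1\wedge\bigwedge_{A\text{ register}}A\doteq A$ | |
| $m_2$ | $\bar A=\bar A'$ | $X_e\doteq X'_{e'}$ | pair of terms $e=f(\bar A)$, $e'=f(\bar A')$ |
| $m_3$ | $C_1=C_1'$ | $C_2\doteq C_2'\wedge S\doteq S'\wedge\bigwedge_{e,e'}X_e\doteq X'_{e'}$ | |
| $m_4$ | $C_2=C_2'$ | $C_3\doteq C_3'$ | |
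| $m_5$ | $G=K$ | $C_2\doteq C_2'\wedge\bigwedge_iY_i\doteq Y_1$ | |
| $m_6$ | $X_e=X'_e$ | $S\doteq S'$ | term $e$ |
| $m_7$ | $C_1=C_1'\wedge\delta$ | $Y_i\doteq Z_1$ | $i$ and disjunct $\delta$ of $\psi_i$ |
| $m_8$ | $S=S'$ | $\bigwedge_iY_i\doteq Z_1$ | |
| $m_9$ | $C_3=C_3'\wedge Y_i=G$ | $O\doteq O'$ | $i$ |
| $m_{10}$ | $C_1=C_1'\wedge K=G$ | $O\doteq O'$ | |
| $m_{11}$ | $F=G$ | $O\doteq O'$ | |

*Table 1: The MDs of $M_\Phi$ other than $m_0$.*

In $m_7$, the check is put in disjunctive normal form and each term $e$ is replaced by $X_e$. MDs with identical conditions may be merged without affecting anything below.

Because of the conjunct $G=G$, the groups of an instance evolve independently. Because of $m_0$, the positions $(t,A)$ and $(t,\hat A)$ are always linked. The components can therefore be read from Table 1 as printed. From now on, the *positions of $A$* include those of its twin.

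The positions of a group outside the data attributes form nine *blocks*:
$$\mathbf K,\ \mathbf C_1,\ \mathbf C_2,\ \mathbf C_3,\ \mathbf X,\ \mathbf S,\ \mathbf Y,\ \mathbf O,\ \mathbf O'.$$
Block $\mathbf C_j$ consists of the positions of $C_j,C_j'$, and $\mathbf S$ of those of $S,S'$. Block $\mathbf X$ consists of the positions of all $X_e,X_e'$, and $\mathbf Y$ of those of all $Y_i,Z_i$. The other three consist of one register each. A *$Y$-position* is a position of some $Y_i$.

The pairs $(C_j,C_j')$ and $(S,S')$ are *flags*, named after their first member. A flag $(A,A')$ is *on* if $s[A]=t[A']$ for some tuples $s,t$, and *off* otherwise. An *alarm* occurs when one of $m_9,m_{10},m_{11}$ applies. Only alarms create links between different blocks.

**Lemma 1.** $M_\Phi$ is a strongly acyclic star. In every run from a group:

(a) each of $\mathbf K,\mathbf C_1,\mathbf O,\mathbf O'$ is uniform from time 1 on;

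(b) each of $\mathbf C_2,\mathbf S,\mathbf X$ is uniform from time 2 on;

(c) each of $\mathbf C_3,\mathbf Y$ is uniform from time 3 on;

(d) the instance at time 4 is stable. □

**Example 2.** Fix distinct values $0,1\in U$. A group is *standard* if $g=1$ and:

- $Y_i,X'_e,C_j',S',O$ and their twins hold 1 in every tuple, and so does $K$;
- $Z_i,X_e,C_j,S,O'$ and their twins hold 0 in every tuple, and so does $\hat K$.

If a standard group has a solution, it has the following run.

| Time | $K$ | $C_1$ | $C_2$ | $C_3$ | $S$ | $\mathbf X$ | $Y$-positions |
|---|---|---|---|---|---|---|---|
| 0 | 1 | off | off | off | off | 0 and 1 | 1 |
| 1 | 0 | on | on | off | off | the solution | 1 |
| 2 | 0 | on | on | on | on | 0 | 0 |

The first update guesses the solution. Each satisfied check then links a $Y$-position to $Z_1$, which allows it to leave the value 1 just as $C_3$ comes on. A failed check would cause an alarm and merge $O$ with $O'$. The second update also erases the guess, so the number of changes does not depend on which solution was used. □

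### 3.2 The MRIs of an arbitrary group

An arbitrary group may start with flags on, guesses fixed, or checks already marked as passed. The MDs are arranged so that any such defect makes the checks irrelevant. The next definition identifies the groups in which they matter.

**Definition 6.** A position of a group $D$ is *frozen* if it is not modifiable in $D$. A register is frozen if its positions are. The group is:

(a) *armed* if $t[K]=g$ for some tuple $t$;

(b) *loaded* if some frozen $Y$-position holds $g$;

(c) *lost* if one of the following holds:

- (L1) an alarm occurs in $D$;
- (L2) all positions of $\mathbf K$, or all positions of $\mathbf Y$, hold $g$;
- (L3) $D$ is loaded and $C_2$ is on in $D$;

(d) *critical* if it is armed, loaded and not lost, and $S,S'$ are frozen with different values;

(e) *safe* if it is not lost, and either is not critical or has a solution. □

**Lemma 2.** If a group is not safe, an alarm occurs in every run from it. □

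A *profile* $\tau$ assigns a value to each block. Let $D_\tau$ be the result of filling the blocks of $D$ with these values. The *cost* of $\tau$ is the number of positions at which $D_\tau$ differs from $D$. The profile is *admissible* if
$$\tau(\mathbf O)=\tau(\mathbf O'),\qquad\text{or}\qquad D\text{ is safe},\ \ \tau(\mathbf K)\ne g\ \text{ and }\ \tau(\mathbf Y)\ne g .$$
It is *optimal* if it is admissible and has least cost among the admissible profiles.

**Proposition 1.** The MRIs of a group $D$ under $M_\Phi$ are exactly the instances $D_\tau$ with $\tau$ optimal. □

Thus the entire minimization concerns nine values per group. Given an instance, let $\mathit{Sol}$ be the set of $G$-values whose groups have a solution.

**Theorem 1.** For every specification $\Phi$, the following hold under $M_\Phi$.

(a) For each attribute $A$, there is an FO+Count formula over $R$ and $\mathit{Sol}$ that defines the resolved answers to $\mathcal Q^{R.A}$ on all instances.

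(b) A standard group has a solution iff 1 is a resolved answer to $\mathcal Q^{R.O}$ from it. □

### 3.3 Arbitrary NP properties

Let $\sigma$ be a relational vocabulary with arities at most $k$. Take data attributes $G,F,A_1,\dots,A_k$, and $B_P$ for each $P\in\sigma$.

**Definition 7.** A group *encodes* a $\sigma$-structure $\mathfrak A$ with universe $V\subseteq U$ if:

(a) $F$ has a single value, different from $g$;

(b) the projection of the group on $A_1,\dots,A_k$ is $V^k$;

(c) for each tuple $t$ and each $P\in\sigma$ of arity $j$, the value $t[B_P]$ is $g$ if $(t[A_1],\dots,t[A_j])\in P^{\mathfrak A}$, and is $t[F]$ otherwise. □

Condition (b) cannot be written directly as a check, because a check has only one universally quantified tuple. We enforce it by guessing a successor function and verifying that it generates $V$.

**Proposition 2.** From an ESO sentence $\varphi$ one can compute a specification $\Phi_\varphi$ under which a group has a solution iff it encodes a model of $\varphi$. □

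Write $M_\varphi$ for the resulting star. For a structure $\mathfrak A$ whose universe $V$ avoids 0 and 1, let $D_{\mathfrak A}$ be the standard group that encodes $\mathfrak A$, with $F$-value 0 and one tuple for each element of $V^k$.

**Theorem 2.** For every ESO sentence $\varphi$, the following hold under $M_\varphi$.

(a) Every $\mathit{RA}^{R.A}_{M_\varphi}$ is decidable in polynomial time with an oracle for the models of $\varphi$.

(b) $\mathfrak A\models\varphi$ iff $(D_{\mathfrak A},1)\in\mathit{RA}^{R.O}_{M_\varphi}$. On structures with at least two elements, the map $\mathfrak A\mapsto(D_{\mathfrak A},1)$ is a first-order interpretation. □

## 4. Easy Sets without Rewritings

Under a non-interacting set, the components never change. A value is then a resolved answer to $\mathcal Q^{R.A}$ iff it is the unique most frequent value of some component that contains a position $(t,A)$. As in [12], this can be expressed with transitive closure and counting.

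So every set whose MD-graph has no edges is rewritable in Datalog with counting. Once paths of length one are allowed, this fails even for easy sets.

**Theorem 3.** There is an easy, strongly acyclic star of MDs with equality, on one relation, under which $\mathcal Q^{R.O}$ has no rewriting in $C^\omega_{\infty\omega}$. In particular, it has none in FPC or in Datalog with counting. □

**Example 3** (Example 1 continued). The star of this specification witnesses Theorem 3. It has 35 MDs. The lower bound already holds on instances that consist of a single group. For these, Proposition 1 and Gaussian elimination list all MRIs in polynomial time. The obstacle to rewriting is therefore not a large number of MRIs. □

## 5. A Connection with Capturing PTIME

One could respond to Theorem 3 by adding linear algebra to the rewriting language. Theorem 2 shows that this is not enough. Consider any extension of FO that is closed under Boolean operations and first-order interpretations. If it fails to define some PTIME class, then by (F1) and Theorem 2 it fails to rewrite some easy star. This applies to rank logic, by Lichter's separation [17]. A recent preprint reports a separation from PTIME for choiceless polynomial time with counting as well [19].

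We can state the general situation without closure assumptions. Following [15], a *logic* has, for each vocabulary, a decidable set of sentences, each defining a class of structures. Call it *effectively polynomial* if an algorithm turns each sentence into a polynomially clocked machine that decides its class. It *captures PTIME* if, in addition, it defines every PTIME class.

In this setting, a rewriting of $\mathcal Q^{R.A}$ is a sentence that is true of $(D,a)$ iff $(D,a)\in \mathit{RA}_M^{R.A}$. The value $a$ is marked by a unary predicate.

**Theorem 4.** The following are equivalent.

(a) There is an effectively polynomial logic in which every easy, strongly acyclic star of MDs with equality on one relation is rewritable.

(b) There is a logic that captures PTIME. □

## 6. On Syntactic Criteria

The criterion proposed in [12] for two MDs inspects their attributes and places no bound on the arity. We show that, beyond some fixed number of MDs, no such inspection can give a complete classification.

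Call a star $M_\Phi$ *tame* if it is rewritable in FO+Count. It is then easy, and its rewritings need no recursion. Call it *wild* if $\mathit{RA}^{R.O}_{M_\Phi}$ is NP-hard and $\mathcal Q^{R.O}$ has no rewriting in $C^\omega_{\infty\omega}$.

**Theorem 5.** There are a constant $N$ and an algorithm with the following property. Given a Turing machine $T$, the algorithm produces strongly acyclic stars $M^+_T$ and $M^-_T$, each consisting of at most $N$ MDs with equality on one relation, such that:

(a) if $T$ halts on the empty input, $M_T^+$ is wild and $M_T^-$ is tame;

(b) otherwise, $M_T^+$ is tame and $M_T^-$ is wild. □

The number of MDs stays bounded because $T$ is encoded only in the number of attributes.

**Corollary 1.** Consider strongly acyclic stars of at most $N$ MDs with equality, on one relation of arbitrary arity.

(a) For any language whose expressive power lies between FO+Count and $C^\omega_{\infty\omega}$, neither the rewritable stars nor the non-rewritable ones are recursively enumerable. This includes Datalog with counting.

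(b) If P ≠ NP, neither the easy stars nor the hard ones are recursively enumerable. □

Hence, if P ≠ NP, every effectively generated list of decidable sufficient conditions for easiness misses some easy star. The same is true for hardness.

## 7. Conclusions

We have established limits for both methods of [12]. Rewriting with recursion and counting does not cover all easy acyclic sets, and finding an effective polynomial-time language that covers our easy stars is equivalent to capturing PTIME. Syntactic criteria cannot decide rewritability, nor easiness unless P = NP. These limits require neither cycles nor any similarity other than equality, and every run of our stars is stable after four updates.

Our results do not cover sets of just two MDs, and we have not tried to minimize $N$. Our stars also use overlapping right-hand sides and comparisons between different attributes. It would be interesting to know whether both features are needed, and how few MDs suffice for an easy set without a rewriting.

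## Appendix A. Auxiliary Results and Proofs

We begin with some observations about runs from a group. Call a flag *joined* if its two registers lie in one component. The following are immediate from $m_0$ and Table 1.

- **(O1)** The positions of a register always lie in one component, and so do those of $Z_1,\dots,Z_r$ together. From time 1 on, each register is therefore uniform. At those times, a flag that is on satisfies its equality for all pairs of tuples, and a flag that is not joined keeps its values in the next update.
- **(O2)** $C_1$ is always joined. $C_2$ is joined iff $C_1$ is on or $m_5$ applies. $C_3$ is joined iff $C_2$ is on. $S$ is joined iff $C_1$ is on or some $m_6$ applies.
- **(O3)** A block other than $\mathbf O,\mathbf O'$ never changes once it is uniform. The same holds for $\mathbf O\cup\mathbf O'$. In particular, a joined flag is on at all later times, and after an alarm $\mathbf O\cup\mathbf O'$ is uniform forever.

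**Proof of Lemma 1.** Twins occur on no left-hand side, so only $m_0$ has outgoing edges. Its own left-hand side contains only data attributes, so there is no loop. Thus $M_\Phi$ is a star.

The $\doteq$-atoms identify exactly the attributes of each block, and also $\mathbf O$ with $\mathbf O'$. Put the data attributes first, followed by
$$\mathbf K<\mathbf C_1<\mathbf C_2<\mathbf C_3<\mathbf X<\mathbf S<\mathbf Y<\mathbf O\cup\mathbf O'.$$
In each MD, everything on the left strictly precedes everything on the right. Hence the augmented MD-graph is acyclic.

Part (a) follows from (O1) and (O2). At time 1, $C_1$ is on, so $m_3$ connects each of $\mathbf C_2,\mathbf S,\mathbf X$. This gives (b). At time 2, $C_2$ and $S$ are on, so $m_4$ connects $\mathbf C_3$ and $m_8$ connects $\mathbf Y$. This gives (c).

By (O3), $D_3$ and $D_4$ differ at most on $\mathbf O\cup\mathbf O'$, which no MD reads. They therefore have the same components, and these are uniform in $D_4$. This gives (d). □

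**Proof of Lemma 2.** Suppose first that $D$ is lost. Case (L1) is immediate. Under (L2), the block in question holds $g$ forever, so $m_{10}$ applies at time 1 or $m_9$ applies at time 3. Under (L3), $C_3$ is on at time 1 and the frozen $Y$-position still holds $g$, so $m_9$ applies.

Otherwise, $D$ is critical and has no solution. Suppose some run has no alarm. We extract a solution from it.

Since $D$ is armed, $m_5$ puts all $Y$-positions in one component of $D$. Since $D$ is loaded, this component is uniform with value $g$. So all $Y$-positions hold $g$ at time 1. Moreover, $m_5$ joins $C_2$ at time 0, so $C_3$ is on at time 2. As $m_9$ does not apply then, every position $(s,Y_i)$ changes in the second update.

At time 1, $m_5$ does not apply, since otherwise $m_{10}$ would. Neither does $m_8$, since $S,S'$ were frozen with different values. So the only links at $Y$-positions come from $m_0$ and $m_7$. The component of $(s,Y_i)$ is not uniform, so it contains a position that is not a $Y$-position. Links from $m_0$ preserve the index $i$ and the data values of the tuple. Hence, at time 1, some $m_7$ for $\psi_i$ applies to a pair $(s',t)$, where $s'$ has the same data values as $s$.

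For a term $e=f(\bar A)$ and a tuple $u$, define $f^I(u[\bar A])$ to be the value of $(u,X_e)$ at time 1. The links created by $m_2$ at time 0 make this well defined. Extend $I$ arbitrarily to the other arguments.

Now $\psi_i(s',t)$ holds under $I$. So does $\psi_i(s,t)$, since the values of terms depend only on data values. Finally, no tuple has $F$-value $g$, as (L1) fails. Thus $I$ is a solution, a contradiction. □

**Proof of Proposition 1.** By Lemma 1, every resolved instance has the form $D_\tau$. Suppose that $\tau(\mathbf O)\ne\tau(\mathbf O')$. By (O3), the run had no alarm, so $D$ is safe by Lemma 2. All flags are on in $D_\tau$, and $m_9,m_{10}$ do not apply there. Hence $\tau(\mathbf Y)\neq g$ and $\tau(\mathbf K)\ne g$. So every resolved instance has an admissible profile.

It remains to show that $D_\tau$ is a resolved instance whenever $\tau$ is optimal. Fix such a $\tau$. The *default rule* for an update gives each non-uniform component the $\tau$-value of its block.

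*Case 1: $\tau(\mathbf O)=\tau(\mathbf O')$.* The default rule is then well defined even when an alarm occurs. Follow it until a resolved instance $D_{\tau'}$ is reached. Each position holds either its original value or its value in $D_\tau$. So the positions changed in $D_{\tau'}$ are among those changed in $D_\tau$. Since $\tau'$ is admissible and $\tau$ is optimal, the two sets coincide, and $D_{\tau'}=D_\tau$.

*Case 2: $\tau(\mathbf O)\ne\tau(\mathbf O')$.* Then $D$ is safe, and $\tau(\mathbf K)$ and $\tau(\mathbf Y)$ differ from $g$.

For each block $\mathbf B$, the value $\tau(\mathbf B)$ occurs in $\mathbf B$ in $D$. Otherwise we could replace it by a value that does occur, obtaining a cheaper admissible profile. For $\mathbf K$ and $\mathbf Y$, the replacement can be chosen different from $g$ because (L2) fails. By the same argument, $\tau(\mathbf S)$ is a most frequent value of $\mathbf S$.

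The default rule never replaces an occurrence of $\tau(\mathbf B)$ in $\mathbf B$ by another value. Hence:

(∗) A block $\mathbf B$ that has only been updated by the default rule holds $\tau(\mathbf B)$ whenever it is uniform.

*The run.* We follow the default rule, with two exceptions in the first update.

- (E1) For $j=2,3$, if the flag $C_j$ is not joined in $D$, each of its registers that is not frozen receives its own fresh value. The flag is then off at time 1, unless both registers are frozen with the same value.
- (E2) If $D$ is critical, choose a solution under which the terms take at least two values. Give the positions of $X_e$ and $X_e'$ in each tuple $t$ the value $t[e]$.

To see that (E2) is allowed, note that $S$ is not joined in a critical group. So neither $m_3$ nor $m_6$ applies in $D$. The links in $\mathbf X$ thus come from $m_0$ and $m_2$, and they connect only positions with the same function symbol and argument values. Each component in $\mathbf X$ contains a pair $(t,X_e),(t,X_e')$. The two values differ because $m_6$ does not apply. So each such component is non-uniform and may receive the prescribed value.

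Should an alarm occur, we give $\mathbf O\cup\mathbf O'$ an arbitrary value, which affects no other block. We now show that this never happens.

*There is no alarm.* Since (L1) fails, there is none at time 0, and $m_{11}$ never applies. By (∗) and Lemma 1, $m_{10}$ does not apply from time 1 on, and $m_9$ does not apply from time 3 on. Only $m_9$ at times 1 and 2 remains.

If $D$ is not loaded, the first update removes $g$ from all $Y$-positions, and it is never written there again. So assume that $D$ is loaded.

Since (L3) fails, $C_2$ is off in $D$, and $C_3$ is not joined. The registers $C_3,C_3'$ are not frozen with the same value, since $m_9$ would then apply in $D$. By (E1), $C_3$ is off at time 1, so there is no alarm then. For time 2 there are three possibilities.

(i) *It is not the case that $S,S'$ are frozen with different values.* We claim that $S$ is on at time 1. This is clear if $S$ is joined in $D$, if both registers are frozen, or if neither is. Otherwise, one register is frozen with a value $a$ and the other is not uniform. Then $a$ fills at least half of $\mathbf S$, and every other value fills less than half. So $\tau(\mathbf S)=a$, and the claim follows. Thus $m_8$ connects $\mathbf Y$ at time 1. By (∗), $\mathbf Y$ holds $\tau(\mathbf Y)\ne g$ at time 2.

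(ii) *$S,S'$ are frozen with different values, and $D$ is not armed.* Since $S$ is not joined, $C_1$ is off in $D$. Also, $m_5$ does not apply. So $C_2$ is not joined in $D$. As it is off in $D$, (E1) leaves it off at time 1. Hence $C_3$ is not joined at time 1, and it is still off at time 2.

(iii) *$S,S'$ are frozen with different values, and $D$ is armed.* Then $D$ is critical. At time 1, $C_1$ is on and $\mathbf X$ holds a solution. So the MDs $m_7$ connect every $Y$-position to $Z_1$. By (∗), $\mathbf Y$ holds $\tau(\mathbf Y)\neq g$ at time 2.

In each case, $m_9$ does not apply at time 2.

*The run ends in $D_\tau$.* Blocks updated only by the default rule, including $\mathbf O$ and $\mathbf O'$, end with their $\tau$-values by (∗). A flag changed by (E1) keeps two different values until it is joined, and then receives its $\tau$-value. If (E2) was used, $\mathbf X$ is a single non-uniform component at time 1, and receives $\tau(\mathbf X)$. □

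**Proof of Theorem 1.** (a) Groups evolve independently, stable groups do not change, and the numbers of changes add up. The MRIs of an instance are therefore obtained by choosing one MRI for each group. It follows that $a$ is a resolved answer to $\mathcal Q^{R.A}$ iff it is one for some group. Indeed, if each group has an MRI without $a$ in column $A$, their union is such an MRI for the whole instance.

For a data attribute, the resolved answers are the ordinary ones. For any other attribute $A$, Proposition 1 says that $a$ is a resolved answer for a group iff every optimal profile assigns $a$ to the block of $A$.

Optimal profiles use only values that occur in the group. If $\tau(\mathbf O)\ne\tau(\mathbf O')$, this was shown in Case 2 above. Otherwise, each value is a most frequent one in its block, or in $\mathbf O\cup\mathbf O'$. We can therefore quantify over profiles with nine first-order variables. The cost of a profile is a fixed sum of counting terms. It remains to define safety in FO from $R$ and $\mathit{Sol}$.

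Being armed, (L1), (L2), and a flag being on are first-order conditions. By (O2), so is a flag being joined. The registers $S,S'$ are frozen with different values iff the flag is not joined and the two registers are uniform with different values.

To define loadedness, partition the $Y$-positions into classes. In an armed group there is one class. Otherwise, a class consists of the positions of one $Y_i$ in all tuples with given data values. Call a class *attached* if $m_7$ or $m_8$ links one of its members to $Z_1$. An unattached class is a component. The attached classes, together with the positions of all $Z_i$, form one further component. This description is first-order, so loadedness is too. Definition 6 now gives the required formula.

(b) If some tuple has $F$-value 1, the group is lost and has no solution. Suppose none does. All flags are off, and none of $m_6,\dots,m_{11}$ applies. The group is armed. Its $Y$-positions form a uniform component with value 1, and $S,S'$ are frozen with different values. Conditions (L1)–(L3) fail, so the group is critical. In both cases, it is safe iff it has a solution.

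Each block other than $\mathbf O,\mathbf O'$ holds 0 in half of its positions and 1 in the other half. So does $\mathbf O\cup\mathbf O'$.

If the group is safe, consider the profile with 1 on $\mathbf O$ and 0 elsewhere. It is admissible, and it minimizes the cost in every block separately. Every optimal profile must do the same, and so assigns 1 to $\mathbf O$. Hence 1 is a resolved answer.

If the group is not safe, every admissible profile assigns a single value to $\mathbf O\cup\mathbf O'$. The all-0 profile is then optimal, and 1 is not a resolved answer. □

**Proof of Proposition 2.** Put $\varphi$ in Skolem normal form
$$\exists P_1\cdots\exists P_q\ \forall v_1\cdots\forall v_h\ \exists v_{h+1}\cdots\exists v_k\ \theta,$$
where the $P_i$ are relation symbols, and $\theta$ is quantifier-free with negation only on atoms. By adding unused variables, assume that $k$ is at least 2 and at least every arity.

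The data attributes are those of Section 3.3. There are constants $\bot$ and $c$, and unary symbols $\mathit{next}$ and $\mathit{prev}$. For each relation symbol $P$ among $\sigma$, the $P_i$, and two new binary symbols $E$ and $L$, there is a function symbol $f_P$ of the same arity.

Write $x_j$ for $s[A_j]$ and $y_j$ for $t[A_j]$. Abbreviate $f_P(\cdots)=G$ by $P^+(\cdots)$, and $f_P(\cdots)=\bot$ by $P^-(\cdots)$. Since $G$ and the constants have the same value in $s$ and $t$, an equality with one of them can always be written in the form required by Definition 4.

Let $\theta^*$ result from $\theta$ by first replacing equality with $E$, and then replacing positive and negative $P$-literals with $P^+$ and $P^-$, respectively. The checks are:

1. $s[F]=\bot$.
2. For each $P\in\sigma$ of arity $j$: $\ (s[B_P]=G\wedge P^+(x_1,\dots,x_j))\vee(s[B_P]=\bot\wedge P^-(x_1,\dots,x_j))$.
3. $y_1=c\wedge\dots\wedge y_k=c$.
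4. For each $j\le k$: $\ y_j=\mathit{next}(x_j)\wedge\bigwedge_{l\ne j}y_l=x_l$.
5. For each $j\le k$: $\ x_j=c\vee\big(y_1=x_j\wedge y_2=\mathit{prev}(x_j)\wedge\mathit{next}(y_2)=x_j\wedge L^+(y_1,y_2)\big)$.
6. $L^-(x_1,x_2)\vee\big(y_1=x_1\wedge y_2=\mathit{prev}(x_2)\wedge L^+(y_1,y_2)\big)$.
7. $L^-(x_1,x_1)\wedge E^+(x_1,x_1)$.
8. $E^-(x_1,x_2)\vee(x_1=y_1\wedge x_2=y_1)$.
9. $y_1=x_1\wedge\dots\wedge y_h=x_h\wedge\theta^*(y_1,\dots,y_k)$.

Suppose that the group encodes a model of $\varphi$ with universe $V$. Order $V$ linearly, and let $c$ be its least element. Let $\mathit{next}$ and $\mathit{prev}$ be successor and predecessor, fixing the last and the first element, respectively. Let $L$ be the relation $>$, let $E$ be equality, and let the $P_i$ witness $\varphi$. Interpret $\bot$ as the $F$-value. Let each $f_P$ take the value $g$ on $P$ and $\bot$ elsewhere. Since every element of $V^k$ occurs in the group, all checks hold.

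Conversely, take a solution. By check 1, $F$ has the single value $\bot\ne g$. So $P^+$ and $P^-$ never hold of the same arguments. Let $V$ be the finite set of values in columns $A_1,\dots,A_k$. By check 5, every $v\in V\setminus\{c\}$ satisfies $\mathit{prev}(v)\in V$ and $\mathit{next}(\mathit{prev}(v))=v$.

We claim that iterating $\mathit{prev}$ from any $v\in V$ reaches $c$. Otherwise, the iteration enters a cycle in $V\setminus\{c\}$. Let $b$ lie on this cycle. By check 5 and induction using check 6, for every $i\geq1$ the pair $(b,\mathit{prev}^i(b))$ occurs in columns $A_1,A_2$ and satisfies $L^+$. This gives $L^+(b,b)$, contradicting check 7.

Every element of $V$ thus has the form $\mathit{next}^i(c)$. By checks 3 and 4, every $k$-tuple of such elements occurs in the group. So the projection on $A_1,\dots,A_k$ is $V^k$.

Interpret each symbol $P$ of $\sigma$, and each $P_i$, as the set of tuples over $V$ on which its function takes the value $g$. By check 2, the group encodes the resulting $\sigma$-structure. By checks 7 and 8, for $u,v\in V$, $E^+(u,v)$ implies $u=v$, and $E^-(u,v)$ implies $u\ne v$. Each atom of $\theta^*$ therefore implies the literal it replaced, so $\theta^*$ implies $\theta$. Check 9 now shows that the structure satisfies $\varphi$. □

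**Proof of Theorem 2.** (a) In polynomial time we can test whether a group encodes a structure, and recover that structure. By Proposition 2, one oracle call per group then determines $\mathit{Sol}$. Evaluate the formula of Theorem 1(a).

(b) The equivalence follows from Proposition 2 and Theorem 1(b). The elements of $D_{\mathfrak A}$ are those of $V$, the identifiers in $V^k$, and the two values 0 and 1. If $|V|\geq 2$, any fixed number of new, individually definable elements can be represented by equality types of tuples over $V$. Each entry of a tuple is a coordinate of its identifier, a fixed value, or one of $0,1$ according to an atomic formula. So the map is a first-order interpretation. □

Below we ignore structures smaller than a fixed size. Up to isomorphism there are finitely many of them, so they affect neither definability in $C^\omega_{\infty\omega}$ nor NP-hardness.

**Proof of Theorem 3.** Let $\Phi$ be the specification of Example 1. Gaussian elimination computes $\mathit{Sol}$ in polynomial time on every instance. So $M_\Phi$ is easy by Theorem 1(a).

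Given a non-empty system of equations $x+y+z=b$, form the standard group with $F$-value 0 that has one tuple with $(A_1,A_2,A_3,B)=(x,y,z,b)$ for each equation. As in the preceding proof, this is a first-order interpretation. By Theorem 1(b), the system is solvable iff 1 is a resolved answer to $\mathcal Q^{R.O}$.

Composing a rewriting in $C^\omega_{\infty\omega}$ with this interpretation, and treating empty systems separately in FO, would define solvability. This contradicts (F2). □

**Proof of Theorem 4.** (b) ⇒ (a). With equality as the only similarity, runs and MRIs are preserved by permutations of $U$ and by renaming identifiers. For an easy set $M$, each $\mathit{RA}^{R.A}_M$ thus determines a PTIME class of structures. A logic that captures PTIME defines it.

(a) ⇒ (b). Let $\mathcal L$ be a logic as in (a). We define a new logic. Its $\sigma$-sentences are the pairs $(\varphi,\chi)$, where $\varphi$ is an ESO sentence over $\sigma$, and $\chi$ is an $\mathcal L$-sentence over the schema of $M_\varphi$ with a marked value. This set of sentences is decidable. Put
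$$\mathfrak A\models(\varphi,\chi)\quad\text{iff}\quad(D_{\mathfrak A},1)\models\chi,$$
where $D_{\mathfrak A}$ is formed for $M_\varphi$.

This relation is invariant under isomorphism. From $\varphi$ we can compute a polynomially clocked machine that constructs $D_{\mathfrak A}$. Composing it with the machine for $\chi$ shows that the new logic is effectively polynomial.

Let $\mathcal K$ be a PTIME class. By (F1), some ESO sentence $\varphi$ defines it. By Theorem 2(a), $M_\varphi$ is easy, so $\mathcal Q^{R.O}$ has a rewriting $\chi$ in $\mathcal L$. By Theorem 2(b), $(\varphi,\chi)$ defines $\mathcal K$. □

**Proof of Theorem 5.** Fix a standard enumeration $T_1,T_2,\dots$ of Turing machines, and let $p_n$ be the $n$th prime. Consider structures with universe $V$ and two binary relations $H$ and $J$. Such a structure has *index* $n$ if the edges of $J$ form exactly one directed cycle, of length $p_n$.

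Let $\mathcal K^+$ consist of the structures such that:

- the structure has some index $n$;
- $H$ is 3-colourable;
- $T_n$ halts on the empty input within $|V|$ steps.

Define $\mathcal K^-$ in the same way, with the last condition negated. Since $n\le p_n\le|V|$, both classes are in NP. By (F1), fix ESO sentences $\varphi^+$ and $\varphi^-$ that define them. These sentences do not depend on $n$. Let $\mathcal K_n^\pm$ consist of the members of $\mathcal K^\pm$ with index $n$.

Given $T=T_n$, put $p=p_n$. Extend $\Phi_{\varphi^\pm}$ by data attributes $W_0,\dots,W_{p-1}$ and, in the notation of the proof of Proposition 2, the two checks
$$\bigwedge_{i<p}s[W_{(i+1)\bmod p}]=t[W_i],\qquad\qquad s[W_0]=y_1\wedge s[W_1]=y_2\wedge J^+(y_1,y_2).$$
Let $M_T^\pm$ be the star of the extended specification. No terms were added, and each new check is a single conjunction. By Table 1, the number of MDs is independent of $T$. This gives the constant $N$.

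We claim that a group has a solution iff:

(i) it encodes a member of $\mathcal K_n^\pm$;

(ii) its set of vectors $t[W_0,\dots,W_{p-1}]$ is closed under rotation;

(iii) every pair $t[W_0,W_1]$ is a $J$-edge of the encoded structure.

By Proposition 2 and check 2, the claim holds with $\mathcal K^\pm$ in place of $\mathcal K^\pm_n$. Now (ii) and (iii) give a closed directed $J$-walk of length $p$. The length of the $J$-cycle must therefore divide $p$. As both numbers are prime, the index is $n$. This proves the claim.

If $T$ does not halt, $\mathcal K_n^+$ is empty. If $T$ halts, $\mathcal K^-_n$ is finite up to isomorphism. In these two cases (i)–(iii) are first-order conditions, so $\mathit{Sol}$ is first-order definable. By Theorem 1(a), the corresponding star is tame.

Consider the other two cases. Given a graph, let $\mathfrak A$ be the structure that has this graph as $H$, together with a $J$-cycle on new elements $u_0,\dots,u_{p-1}$. For all sufficiently large graphs, $\mathfrak A\in\mathcal K_n^\pm$ iff the graph is 3-colourable.

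Form the standard group that encodes $\mathfrak A$, with $F$-value 0 and one tuple for each element of $V^k$. If the $A_1$-value of a tuple is $u_i$, give it the $W$-vector $(u_i,u_{i+1},\dots,u_{i+p-1})$, with indices modulo $p$. Give all other tuples the vector $(u_0,\dots,u_{p-1})$. Then (ii) and (iii) hold.

By Theorem 1(b), a sufficiently large graph is 3-colourable iff 1 is a resolved answer to $\mathcal Q^{R.O}$ from this group. For fixed $T$, the construction is a first-order interpretation and runs in polynomial time. So the resolved answer problem for $\mathcal Q^{R.O}$ is NP-hard and, by (F2), the query has no rewriting in $C^\omega_{\infty\omega}$. The star is wild. □

**Proof of Corollary 1.** Let $\mathcal C$ be a class of stars with at most $N$ MDs. If $\mathcal C$ contains all the tame ones and no wild one, then $M_T^+\in\mathcal C$ iff $T$ does not halt. If it contains all the wild ones and no tame one, then $M^-_T\in\mathcal C$ iff $T$ does not halt. In either case, $\mathcal C$ is not recursively enumerable.

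The two classes in (a) are of these two kinds. If P ≠ NP, no set is both easy and hard, so the same is true of the two classes in (b). □
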